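# Sharp model-size thresholds for focused variable selection in linear regression models with instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focused methods for high-dimensional instrumental variable regression score each candidate model using only its own regressors and their instruments. We ask when any score of this kind can be consistent, whatever the quasi-likelihood and the prior. The answer depends on the largest model size $\bar s$ that is allowed, and it is not enough for $\bar s$ to exceed the sparsity $s$. Suppose that each regressor has one instrument and that focusing loses at most an integer factor $K$ of efficiency. Then a consistent focused quasi-posterior exists if and only if $\bar s\ge Ks$. Under the design conditions of Sabnis, Atchadé and Dovonon (2019), with any number of instruments per regressor, the threshold is of order $\kappa s^2$, where $\kappa\ge 8$ is their condition number. Above both thresholds we give finite-sample contraction bounds.

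## 1. Introduction

In a linear regression with endogenous regressors, the coefficients are identified by instrumental variable (IV) conditions
$$\mathbb E[w_{ik}(y_i-x_i'\theta)]=0,\qquad k=1,\dots,q.$$
When $p=\dim\theta$ and $q$ both exceed the sample size $n$, a generalized method of moments (GMM) criterion that adds up all these conditions accumulates too much noise. Gautier and Tsybakov (2014) and Belloni et al. (2017) avoid this by controlling the largest sample moment. Fan and Liao (2014) proposed instead to *focus*: each regressor comes with a few instruments, and a model is checked only against the instruments of the regressors it contains. Sabnis, Atchadé and Dovonon (2019), henceforth SAD, combined the focused criterion with a spike-and-slab prior on models of size at most $\bar s$. They require of $\bar s$ only that it bound the true sparsity.

The analysis of focusing has so far concerned particular criteria. Fan and Liao (2014, Section 3.2.1) observe that theirs fails with one instrument per regressor. They use two, and assume that every wrong nonzero coefficient vector is refuted by its own instruments. SAD assume only restricted eigenvalue and column norm bounds. Many other criteria are possible. For example, one could reward additional moment conditions, as in Andrews and Lu (2001), or reward explained variation.

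This paper asks whether *any* weight computed from a model's own data can select correctly. For least squares the residual sum of squares does so, with $\bar s$ equal to the sparsity $s$. With instruments there is an obstruction. Take $p=q=2$, $\mathbb E(wy)=(1,1)'$, and
$$\mathbb E(wx')=\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
The true model is $\{2\}$ in the first case and $\{1\}$ in the second. Yet each one-variable model sees the same moments in both cases. Only the overfitted model $\{1,2\}$ can tell them apart.

We determine how much overfitting is needed. First, with one instrument per regressor we find the exact threshold, $\bar s=Ks$ (Theorem 2). Second, under the conditions of SAD we show that the threshold is quadratic in $s$, and find it up to an absolute constant (Theorem 3). Third, we construct focused quasi-posteriors that attain these thresholds, with finite-sample guarantees (Theorem 4). We know of no earlier lower bound that applies to all focused criteria. The lower bounds conflict with the contraction theorem stated by SAD, and we show that this theorem does not hold.

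Section 2 states the results and Section 3 gives the constructions. Section 4 examines the quasi-posterior of SAD. The proofs are in Section 5.

### 1.1. Notation

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$-th unit vector. A model is a set $\delta\subseteq[p]$. The models of size at most $\bar s$ form $\Delta_{\bar s}$, and $\mathbb R^p_\delta$ is the space of vectors supported in $\delta$.

The $q=rp$ instruments are split into blocks $T_1,\dots,T_p$ of size $r$, and $T(\delta)=\bigcup_{j\in\delta}T_j$. For a vector or matrix with $q$ rows, the subscript $\delta$ extracts the rows in $T(\delta)$, and the subscript $j$ extracts those in $T_j$.

## 2. Model and main results

We observe $z=(y,X,W)\in\mathbb R^n\times\mathbb R^{n\times p}\times\mathbb R^{n\times q}$.

**H1.** The rows $(y_i,x_i,w_i)$ are i.i.d. with finite second moments, and $\mathbb Ew_{ik}^2=1$. We have $y_i=x_i'\theta_\star+\epsilon_i$, where the support $\delta_\star$ of $\theta_\star$ has at most $s$ elements. For some $\sigma_0>0$ and all real $t$,
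$$\mathbb E(\epsilon_i\mid w_i)=0,\qquad \mathbb E(e^{t\epsilon_i}\mid w_i)\le e^{\sigma_0^2t^2/2}.$$

Set $\Gamma=\mathbb E(w_ix_i')$, $\hat\Gamma=W'X/n$ and $\xi=W'\epsilon/n$. The sample moments are
$$g(\theta)=W'(y-X\theta)/n=\hat\Gamma(\theta_\star-\theta)+\xi .$$
The data $z_\delta$ of model $\delta$ consist of $y$, the columns of $X$ in $\delta$, and the columns of $W$ in $T(\delta)$.

**Definition 1.** A *focused quasi-posterior with cap $\bar s$* is a random probability measure of the form
$$\Pi(\delta,\mathrm d\theta\mid z)\propto L_\delta(z_\delta)\,Q_\delta(z_\delta,\mathrm d\theta),\qquad\delta\in\Delta_{\bar s}.$$
The $L_\delta$ are finite nonnegative measurable functions with positive sum, and $Q_\delta$ is a probability kernel into $\mathbb R^p_\delta$. A sequence $(\Pi_n)$ is *consistent* on a class of laws if
$$\mathbb E\,\Pi_n(\|\theta-\theta_\star\|>\eta\mid z)\to0$$
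for every $\eta>0$ and every law in the class.

The weights may depend on $n$, $p$, the labels of the variables and the constants defining the class. The definition therefore covers the law of the selected model and coefficients in SAD, under any prior and temperature. It also covers weights built from $J$-statistics, empirical likelihoods or full parametric likelihoods of $z_\delta$.

We consider two design conditions on a $q\times p$ matrix $\Gamma$, each at a given *order* $d$. Both include the restricted eigenvalue bound
$$\|\Gamma_Au\|^2\ge\underline\kappa\|u\|^2\qquad\text{for }|A|\le d,\ u\in\mathbb R^p_A, \tag{1}$$
with $\underline\kappa>0$.

**H2.** We have $r=1$, (1) holds, and $\|\Gamma_Bu\|^2\le K\|\Gamma_Au\|^2$ whenever $A\subseteq B$, $|B|\le d$ and $u\in\mathbb R^p_A$.

**H3.** The bound (1) holds, and $\|\Gamma_Ae_j\|\le\bar\kappa_1$ whenever $|A|\le d$ and $j\in[p]$.

The constant $K$ measures the efficiency lost by focusing. Suppose that the instruments are orthonormal and the errors homoskedastic. Then H2 at order $p$ says that dropping the other instruments inflates the asymptotic variance of two-stage least squares, in a correct model, by a factor of at most $K$.

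Condition H3 consists of the two bounds that determine the contraction rate in SAD. We put $\kappa=\bar\kappa_1^2/\underline\kappa$, and note that H3 forces $\kappa\ge1$.

Let $\mathcal P(s,K)$ be the class of laws satisfying H1 whose $\Gamma$ satisfies H2 at order $p$ for some $\underline\kappa>0$. Let $\mathcal Q(s,\underline\kappa,\bar\kappa_1)$ be the class satisfying H1 whose $\Gamma$ satisfies H3 at order $p$.

**Theorem 2.** *Let $s,K\ge1$ be integers and let $p\ge Ks$. There is a sequence of focused quasi-posteriors with cap $\bar s$ that is consistent on $\mathcal P(s,K)$ if and only if*
$$\bar s\ge Ks .$$

**Theorem 3.** *Let $r,s\ge1$.*

1. *If $\bar s\le(\kappa/4-1)s^2$ and $p\ge\bar s+s$, then no sequence of focused quasi-posteriors with cap $\bar s$ is consistent on $\mathcal Q(s,\underline\kappa,\bar\kappa_1)$.*
2. *If $\bar s>30\kappa s^2$, then some such sequence is consistent on this class.*

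*Proof.* See Section 5.3 for both theorems. ∎

The positive parts follow from a finite-sample result, in which $p$ may exceed $n$. For $\tau>0$ let
$$\mathcal E=\Big\{\max_j\|\xi_j\|\le\tau,\ \ \|W'y/n\|_\infty\le n\Big\}.$$

**Theorem 4.** *Assume H1 and $\|\theta_\star\|_\infty\le n$.*

*(a) Let $K\ge1$ be real, $\alpha\in(0,1)$, $N=\lceil Ks/(1-\alpha)^2\rceil$ and $\bar s\ge N-1$. There is a focused quasi-posterior with cap $\bar s$, not depending on $\underline\kappa$, such that*
$$\Pi\Big(\|\theta-\theta_\star\|>\frac{19\tau}{\alpha}\sqrt{\frac{KN}{\underline\kappa}}\ \Big|\ z\Big)\le\frac1n$$
*whenever $\mathcal E$ holds and $\hat\Gamma$ satisfies H2 at order $2N$.*

*(b) Let $\bar s\ge30\kappa s^2$ and $\tau'=\tau+\bar\kappa_1s/n$. There is a focused quasi-posterior with cap $\bar s$ such that*
$$\Pi\Big(\|\theta-\theta_\star\|>21\tau'\sqrt{\frac{s}{\underline\kappa}}\ \Big|\ z\Big)\le\frac1n$$
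*whenever $\mathcal E$ holds and $\hat\Gamma$ satisfies H3 at order $\bar s$.*

*Proof.* See Section 5.2. ∎

If the columns of $W$ have squared norm at most $2n$, then H1 and a union bound give
$$\max_j\|\xi_j\|\le2\sigma_0\sqrt{r\log(pq)/n}$$
with conditional probability at least $1-2/p$. For fixed design constants and $\alpha$, the stochastic part of both radii is therefore of the usual order $\sqrt{s\log p/n}$.

**Remark 5.**

- The obstruction comes from focusing, since $\theta_\star$ is identified. On $\mathcal E$, if $\hat\Gamma$ satisfies (1) at order $2s$, every $s$-sparse $\theta$ with $\max_j\|g_j(\theta)\|\le\tau$ lies within $2\tau\sqrt{2s/\underline\kappa}$ of $\theta_\star$.
- The negative parts are also non-asymptotic. Below the thresholds, some law in the class gives expected mass at least $c>0$ to models that omit a coefficient equal to $1$. The constant $c$ does not depend on $n$, $p$ or $\Pi$. It is small, and it does depend on $s$, $\bar s$, $r$ and $K$.
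- For weights with a population limit the failure is stronger. Under some law the limiting criterion is maximized at a wrong model (Lemma 8(ii)).

## 3. Construction of the quasi-posteriors

### 3.1. From searches to weights

A search that scans all the instruments does not look focused. It can nevertheless be encoded in focused weights, provided that it keeps every variable that produced a positive finding.

A *retaining search* is a finite binary decision tree with a current set $S$, initially empty. Each internal node specifies a set $A\subseteq[p]$ and a yes/no question that can be answered from $z_{S\cup A}$. After "yes", $S$ is replaced by $S\cup A$. After "no", it is unchanged. A leaf $\ell$ thus has a retained set $S_\ell$. It outputs an estimate $\theta_\ell\in\mathbb R^p_{S_\ell}$ computed from $z_{S_\ell}$.

Number the leaves $1,2,\dots$ lexicographically, with "yes" before "no". Let $I_\ell(z)$ be the indicator that all the "yes" answers on the path to $\ell$ are correct. The "no" answers are not checked. Define
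$$\Pi(\cdot\mid z)\propto\sum_{\ell:\,|S_\ell|\le\bar s}(n+1)^{-\ell}\,I_\ell(z)\;\mathrm{Dirac}_{(S_\ell,\theta_\ell)} . \tag{2}$$

**Lemma 6.** *The measure (2) is a focused quasi-posterior with cap $\bar s$. If the search, run on $z$, retains at most $\bar s$ variables, then (2) gives mass at least $1-1/n$ to its output.*

*Proof.* Both $I_\ell$ and $\theta_\ell$ are functions of $z_{S_\ell}$, so grouping the leaves by $S_\ell$ gives the form in Definition 1. The leaf reached by always answering "no" has $S_\ell=\emptyset$ and $I_\ell=1$, so the total weight is positive.

Let $\ell^*$ be the leaf reached on $z$. An earlier leaf leaves the path to $\ell^*$ by an incorrect "yes", so it has weight zero. Relative to $\ell^*$, the later leaves have total weight at most $\sum_{i\ge1}(n+1)^{-i}=1/n$. ∎

This is the familiar conversion of a decision tree into a decision list (Rivest, 1987; Blum, 1992). It remains to design searches that retain few variables.

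### 3.2. A search under H2

Let $\hat\theta_S\in\mathbb R^p_S$ solve $g_S(\hat\theta_S)=0$, with $\hat\theta_S=0$ if there is no unique solution. Put
$$\nu=6\sqrt K\,\tau/\alpha,\qquad M=\lceil4n^2KN/(\alpha\nu^2)\rceil .$$

**Search A.** Start from $S_0=\emptyset$. For $t=1,\dots,M$, set
$$a_j(t)=\frac1{M\nu^2}\sum_{k=0}^{t-1}g_j(\hat\theta_{S_k})^2,\qquad S_t=\{j:a_j(t)\ge1\}.$$
Output $\hat\theta_{S_M}$.

Given the earlier answers, the question "is $a_j(t)\ge1$?" involves only $z_{S_{t-1}\cup\{j\}}$. Asking it for each $j$ in turn gives a retaining search. A new linear system is solved only when a variable enters.

The refitting step is that of oblique matching pursuit (Lee, Bresler and Junge, 2013). The counters $a_j$ are a charging scheme in the style of Bar-Yehuda and Even (1981). They play the role of sampling indices in proportion to squared magnitudes, a device used for sparse convex optimization by Axiotis and Sviridenko (2021).

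### 3.3. A search under H3

Let $\mathcal N$ be the finite set of $s$-sparse vectors with entries in $n^{-1}\mathbb Z\cap[-n,n]$. Define
$$v_j(\theta)=(\|g_j(\theta)\|-\tau')_+,\qquad \Theta(S)=\{\theta\in\mathcal N: v_j(\theta)=0\text{ for all }j\in S\cup\operatorname{supp}\theta\}.$$

**Search B.** Start from $S=\emptyset$ and $a_j=0$ for all $j$. Repeat the following round at most $5s$ times.

1. Go through the pairs $(\theta,\theta')\in\mathcal N^2$ in a fixed order of nonincreasing distance $D=\|\theta-\theta'\|$. Take the first pair with both members in $\Theta(S)$, and add their supports to $S$.
2. If $D\le20\tau'\sqrt{s/\underline\kappa}$, stop and output $\theta$.
3. Increase each $a_j$ by $d_j=\{v_j(\theta)^2+v_j(\theta')^2\}/(\underline\kappa D^2)$. Add to $S$ every $j$ with $a_j\ge1$.

If no pair is found, or the rounds run out, output $0$.

Testing a pair involves only $S$ and the two supports. Testing $a_j\ge1$ involves only $j$ and supports already retained. So this is also a retaining search.

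The farthest pair supplies a normalization $D$ that is comparable to the unknown estimation error and can be read off the retained variables. Search B is exhaustive, and we use it only to prove existence.

## 4. The quasi-posterior of Sabnis, Atchadé and Dovonon

SAD use a quasi-likelihood of the form $\exp(-\|W_{T(\delta)}'(y-X\theta)\|^2/2\lambda)$ for $\theta\in\mathbb R^p_\delta$, with a proper prior on $\theta$. Their model prior is
$$\omega_\delta\propto\mathsf q^{|\delta|}(1-\mathsf q)^{p-|\delta|}\quad\text{on }\Delta_{\bar s},\qquad \mathsf q=p^{-(u+1)},\ u>0.$$
Call the resulting measure $\check\Pi$.

**Proposition 7.** *For every data set, $\check\Pi(\delta=\emptyset\mid z)\ge1-p^{-u}$.*

*Proof.* The quasi-likelihood is at most $1$. It equals $1$ for the empty model, which has no instruments. Hence $\check\Pi(\delta=\emptyset\mid z)\ge\omega_\emptyset\ge(1-\mathsf q)^p\ge1-p^{-u}$. ∎

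Now let $X=W$ have independent random signs, with $p=n$, $\theta_\star=e_1$ and standard normal errors. Take $\bar s=2$, and set their tuning constants $\lambda$ and $\rho$ to $1$. After their normalization of $W$, their design event has probability tending to one with fixed constants. Their main theorem then asserts contraction at $e_1$, which contradicts Proposition 7.

The gap in their proof is the use of the restricted eigenvalue of model $\delta$ on $\theta-\theta_\star$. This vector lies in $\mathbb R^p_\delta$ only when $\delta\supseteq\delta_\star$.

Proposition 7 might suggest excluding the empty model, or changing the prior or the quasi-likelihood. By Theorem 3, no such change gives consistency under their conditions when $\bar s\le(\kappa/4-1)s^2$.

## 5. Proofs

### 5.1. A lower bound for all focused weights

Let $\mathcal G$ be a finite family of invertible $m\times m$ matrices with rational entries in $[0,1]$. Suppose that each $\theta_G=G^{-1}\mathbf 1$ is a zero-one vector with $s$ ones. For these square matrices, $G_A$ denotes the rows in $A$.

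Call $\mathcal G$ *$\bar s$-evasive* if, for every $G\in\mathcal G$ and every $S\subseteq[m]$ with $|S|\le\bar s$, some $G'\in\mathcal G$ satisfies
$$G'_{ij}=G_{ij}\quad(i,j\in S),\qquad \operatorname{supp}\theta_{G'}\not\subseteq S .$$
The use we make of this property is related to the fact that a cyclic violator space admits no objective function (Gärtner et al., 2008). Here the scores are random and dependent, which we handle by a coupling.

**Lemma 8.** *Let $\mathcal G$ be $\bar s$-evasive, $p\ge m$, $r\ge1$ and $\beta>0$. There are laws $P_G$, $G\in\mathcal G$, that satisfy H1 with $\theta_\star=(\theta_G,0)$ and*
$$\|\Gamma_Au\|=\beta\|(G\oplus I_{p-m})_Au\|\qquad\text{for all }A\subseteq[p],\ u\in\mathbb R^p, \tag{3}$$
*and that have the following properties.*

*(i) For some $c=c(\mathcal G,r)>0$, every $n$ and every focused quasi-posterior with cap $\bar s$,*
$$\max_{G}\ \mathbb E_G\,\Pi(\delta\not\supseteq\delta_\star\mid z)\ge c .$$

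*(ii) Fix $p$. Suppose that $b_n\to\infty$ and $b_n^{-1}\log L_\delta\to F_\delta(G)\in\mathbb R$ in $P_G$-probability, for all $\delta$ and $G$. Then for some $G$, a maximizer of $\delta\mapsto F_\delta(G)$ does not contain $\delta_\star$. If that maximizer is unique, its posterior mass tends to one.*

*Proof.* **The laws.** Write $\bar w_i=\sum_{k\in T_i}w_k$ and $\zeta=1/\{rm(m+1)\}$. Let the signs $U_0,\dots,U_m$ and $w_k$, $k\in T([m])$, have density
$$1+\zeta\sum_{i\le m}\bar w_i\Big(U_0+\sum_{1\le j\le m}G_{ij}U_j\Big) \tag{4}$$
with respect to the uniform distribution. This density is nonnegative by the choice of $\zeta$. Put
$$y=\frac{\beta U_0}{\zeta\sqrt r},\qquad x_j=\frac{\beta U_j}{\zeta\sqrt r}\quad(j\le m).$$
For $j>m$, let the instruments in $T_j$ be independent uniform signs, and let $x_j=\beta\bar w_j/\sqrt r$.

The instruments are then independent uniform signs, and
$$\mathbb E(U_0\mid w)=\zeta\sum_{i\le m}\bar w_i,\qquad\mathbb E(U_j\mid w)=\zeta\sum_{i\le m}\bar w_iG_{ij}.$$
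Since $G\theta_G=\mathbf 1$, the error $y-x'\theta_\star$ has conditional mean zero. It is bounded, so H1 holds. Also $\mathbb E(w_kx_j)=\beta(G\oplus I)_{ij}/\sqrt r$ for $k\in T_i$, which gives (3).

Summing out a sign in (4) deletes the terms that contain it. Hence, for $S\subseteq[m]$, the law of $(U_0,U_S,w_{T(S)})$ depends on $G$ only through $(G_{ij})_{i,j\in S}$.

**The coupling.** The probabilities defined by (4) are rational. Let $R$ be a common denominator for all $G\in\mathcal G$. Call a *table* any matrix $\mathsf a$ whose $R$ rows are sign vectors with empirical distribution (4), for some $G=G(\mathsf a)\in\mathcal G$. The number $J$ of tables is finite and depends only on $\mathcal G$ and $r$.

Draw $n$ independent uniform indices in $[R]$ and, independently, $n$ copies of the variables with $j>m$. Use this same draw for every table. Reading off the selected rows of $\mathsf a$ gives a data set $z^{\mathsf a}$ with law $P_{G(\mathsf a)}^{\otimes n}$.

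Tables inherit evasiveness. Given $\mathsf a$ and $S\subseteq[m]$ with $|S|\le\bar s$, choose $G'$ as in the definition, and take any table for $G'$. Its columns $(U_0,U_S,w_{T(S)})$ have the same empirical distribution as those of $\mathsf a$. Permuting its rows therefore gives a table $\mathsf a'$ that coincides with $\mathsf a$ on these columns and has $\operatorname{supp}\theta_{G(\mathsf a')}\not\subseteq S$.

**Proof of (i).** Fix the outcome of the draw. For $S\subseteq[m]$ with $|S|\le\bar s$, let
$$\Lambda(\mathsf a,S)=\sum_{\delta\in\Delta_{\bar s}:\ \delta\cap[m]=S}L_\delta(z^{\mathsf a}_\delta).$$
Choose $(\mathsf a,S)$ to maximize $\Lambda$, and take $\mathsf a'$ as above. Every model in this sum has the same data under $\mathsf a$ and $\mathsf a'$, so $(\mathsf a',S)$ is also a maximizer. There are at most $2^m$ sets $S$, so
$$\Pi(\delta\cap[m]=S\mid z^{\mathsf a'})\ge2^{-m}.$$
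None of these models contains the true support of $\mathsf a'$. Thus, for every outcome,
$$\sum_{\mathsf a}\Pi\big(\delta\not\supseteq\operatorname{supp}\theta_{G(\mathsf a)}\mid z^{\mathsf a}\big)\ge2^{-m}.$$
Taking expectations proves (i) with $c=2^{-m}/J$.

**Proof of (ii).** The limit $F_\delta(G)$ depends only on the law of $z_\delta$. Maximize it over the pairs $(\delta,G)$, and apply evasiveness to $G$ and $S=\delta\cap[m]$. The resulting $G'$ has $F_\delta(G')=F_\delta(G)$. So $\delta$ maximizes $F_{\cdot}(G')$ and does not contain the true support under $G'$. The last assertion holds because $b_n\to\infty$ and there are finitely many models. ∎

We need two evasive families.

**Lemma 9.** *For integers $K,s\ge1$, there is a $(Ks-1)$-evasive family with $m=Ks$ whose members have invertible principal submatrices and satisfy $\|Gu\|^2\le K\|G_Au\|^2$ for all $A$ and all $u\in\mathbb R^m_A$.*

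*Proof.* Split $[m]$ into $s$ fixed groups of size $K$, and choose a linear order $\preceq$ on each group. Put $G_{ij}=1$ if $i$ and $j$ are in the same group and $i\preceq j$, and $G_{ij}=0$ otherwise. Let $\mathcal G$ consist of these matrices, over all choices of orders.

After reordering, every principal submatrix is triangular with unit diagonal. The vector $\theta_G$ is the indicator of the last elements of the groups.

Let $u\in\mathbb R^m_A$. The entry $(Gu)_i=\sum_{j\succeq i}u_j$ equals $(Gu)_{i'}$, where $i'$ is the first element of $A$ with $i'\succeq i$. It is zero if there is no such element. Each $i'\in A$ arises from at most $K$ indices $i$, which gives the inequality.

Finally, if $|S|<m$, pick $j\notin S$ and move it to the end of its group. The orders induced on $S$ are unchanged, and $j$ belongs to the new support. ∎

**Lemma 10.** *For all $\bar s\ge0$ and $s\ge1$, there is an $\bar s$-evasive family with $m=\bar s+s$ whose members satisfy*
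$$\|Ge_j\|^2\le1+\bar s/s^2\quad\text{for all }j,\qquad\|G_Au\|\ge\|u\|/2\quad\text{for all }A\text{ and }u\in\mathbb R^m_A .$$

*Proof.* Take an ordered partition $B_1,\dots,B_L$ of $[m]$ into sets of size at most $s$, with $|B_L|=s$. Put $G_{ii}=1$, put $G_{ij}=1/s$ if the set containing $i$ precedes the set containing $j$, and put $G_{ij}=0$ otherwise. Let $\mathcal G$ consist of all such matrices.

Each $G$ is invertible, and $\theta_G$ is the indicator of $B_L$. A column has at most $\bar s$ nonzero off-diagonal entries, which gives the first bound.

If $|S|\le\bar s$, choose $s$ indices outside $S$, remove them from their sets, and append them as a new last set. The entries on $S\times S$ do not change, so $\mathcal G$ is evasive.

For the second bound, let $u\in\mathbb R^m_A$ and $f=Gu$, and set
$$n_l=|A\cap B_l|,\qquad\mu_l=\frac1s\sum_{l'>l}\ \sum_{j\in B_{l'}}u_j\quad(0\le l\le L).$$
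Then $f_i=u_i+\mu_l$ for $i\in B_l$, and therefore
$$\mu_{l-1}=\Big(1-\frac{n_l}s\Big)\mu_l+\frac1s\sum_{i\in A\cap B_l}f_i .$$
This is a convex combination because $n_l\le s$. Jensen's inequality gives
$$n_l\mu_l^2\le\sum_{i\in A\cap B_l}f_i^2+s(\mu_l^2-\mu_{l-1}^2).$$
Summing over $l$ and using $\mu_L=0$, we get
$$\sum_{i\in A}(f_i-u_i)^2=\sum_ln_l\mu_l^2\le\|G_Au\|^2.$$
The triangle inequality now gives $\|u\|\le2\|G_Au\|$. ∎

In this family the submatrix on the true support is the identity. So the remaining design condition of SAD, an upper eigenvalue bound on the true model, holds as well.

### 5.2. Proof of Theorem 4

By Lemma 6, it suffices to show that each search retains at most $\bar s$ variables and has the stated accuracy.

#### 5.2.1. Part (a)

Write $g^k=g(\hat\theta_{S_k})$ and $h^k=\theta_\star-\hat\theta_{S_k}$, so that $g^k=\hat\Gamma h^k+\xi$. Note that $s\le N$ and that the sets $S_k$ increase.

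**Size.** We show by induction that $|S_t|<N$. Let $1\le t\le M$, and suppose that $|S_k|<N$ for all $k<t$. By (1), each of these $\hat\theta_{S_k}$ is the unique solution of its system, so $g^k$ vanishes on $S_k$.

With $b=W'y/n$, condition H2 gives
$$|g^k_j|\le|b_j|+\sqrt K\,\|\hat\Gamma_{S_k}\hat\theta_{S_k}\|=|b_j|+\sqrt K\,\|b_{S_k}\|\le2n\sqrt{KN}.$$
By the choice of $M$, a counter grows by at most $\alpha$ in one step. It stops growing once it has reached $1$. Hence $a_j(t)\le1+\alpha$ for all $j$.

Choose $B$ with $S_{t-1}\subseteq B\subseteq S_t$ and $|B|=\min(|S_t|,N)$. For $k<t$, the vector $h^k$ is supported in $A_k=S_k\cup\delta_\star\subseteq B\cup\delta_\star$, and this last set has at most $2N$ elements. Since $g^k$ vanishes on $S_k$,
$$\|\hat\Gamma_{A_k}h^k\|\le\|g^k_{\delta_\star}\|+\tau\sqrt{2N}.$$
Using H2 and $\tau\sqrt{2KN}+\tau\sqrt N\le3\tau\sqrt{KN}=\alpha\nu\sqrt N/2$, we obtain
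$$\|g^k_B\|\le\sqrt K\,\|\hat\Gamma_{A_k}h^k\|+\tau\sqrt N\le\sqrt K\,\|g^k_{\delta_\star}\|+\frac{\alpha\nu}2\sqrt N .$$
Minkowski's inequality over $k=0,\dots,t-1$ now yields
$$\sqrt{|B|}\le\Big(\sum_{j\in B}a_j(t)\Big)^{1/2}\le\sqrt{Ks(1+\alpha)}+\frac\alpha2\sqrt N<\sqrt N. \tag{5}$$
The last step uses $\sqrt{Ks}\le(1-\alpha)\sqrt N$ and $(1-\alpha)\sqrt{1+\alpha}<1-\alpha/2$. So $|S_t|<N$, which completes the induction. In particular $|S_M|\le N-1\le\bar s$.

**Accuracy.** Put $S=S_M$ and $A=S\cup\delta_\star$. By (5) with $t=M$, and because counters outside $S$ are below $1$, we have $\sum_{j\in A}a_j(M)\le2N$. Some $k<M$ therefore has $\|g^k_A\|\le\nu\sqrt{2N}$. For this $k$, (1) gives
$$\sqrt{\underline\kappa}\,\|h^k\|\le\|\hat\Gamma_Ah^k\|\le(\nu+\tau)\sqrt{2N},$$
$$\sqrt{\underline\kappa}\,\|\hat\theta_S-\hat\theta_{S_k}\|\le\|\hat\Gamma_S(\hat\theta_S-\hat\theta_{S_k})\|=\|g^k_S\|\le\nu\sqrt{2N}.$$
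Add these two bounds, and use $2\nu+\tau\le13\sqrt K\tau/\alpha$ and $13\sqrt2<19$. ∎

#### 5.2.2. Part (b)

Round the entries of $\theta_\star$ towards zero to obtain $\theta_\circ\in\mathcal N$. Its support lies in $\delta_\star$, and $\|\theta_\circ-\theta_\star\|_1\le s/n$. By H3, $\|g_j(\theta_\circ)\|\le\tau'$ for all $j$. Hence $\theta_\circ\in\Theta(S)$ for every $S$, and step 1 always finds a pair.

Consider a round that begins with the set $S$ and selects $(\theta,\theta')$. Put $h=\theta_\circ-\theta$ and $h'=\theta_\circ-\theta'$. Since $D$ is the diameter of $\Theta(S)$,
$$\|h\|\le D,\qquad\|h'\|\le D,\qquad\|h\|^2+\|h'\|^2\ge D^2/2. \tag{6}$$
From $g_j(\theta)=g_j(\theta_\circ)+\hat\Gamma_jh$ we get
$$\|\hat\Gamma_jh\|-2\tau'\le v_j(\theta)\le\|\hat\Gamma_jh\|, \tag{7}$$
and likewise for $\theta'$.

**Number of rounds.** Call a round *full* if it reaches step 3. In a full round, let $A=\delta_\star\cup\operatorname{supp}\theta$ and $A'=\delta_\star\cup\operatorname{supp}\theta'$. Form one vector from the numbers $\|\hat\Gamma_jh\|$, $j\in A$, and $\|\hat\Gamma_jh'\|$, $j\in A'$. It has at most $4s$ entries, and its norm is at least $\sqrt{\underline\kappa}\,D/\sqrt2$ by (1) and (6).

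Because $\theta\in\Theta(S)$, we have $v_j(\theta)=0$ for every $j\in A$ outside $\delta_\star\setminus S$. The same holds for $\theta'$ and $A'$. So (7) gives
$$\Big(\sum_{j\in\delta_\star\setminus S}\{v_j(\theta)^2+v_j(\theta')^2\}\Big)^{1/2}\ge\frac{\sqrt{\underline\kappa}\,D}{\sqrt2}-4\tau'\sqrt s>\frac{\sqrt{\underline\kappa}\,D}2,$$
where we used $D>20\tau'\sqrt{s/\underline\kappa}$. That is,
$$\sum_{j\in\delta_\star\setminus S}d_j>\frac14 . \tag{8}$$

At most $s$ full rounds add a new element of $\delta_\star$ to $S$. In any other full round, each $j\in\delta_\star\setminus S$ finishes with $a_j<1$. Summed over these other rounds, the left side of (8) is thus at most $s$, so there are fewer than $4s$ of them.

There are therefore at most $5s-1$ full rounds, and the search stops at step 2. By (6), its output satisfies
$$\|\theta-\theta_\star\|\le20\tau'\sqrt{s/\underline\kappa}+\sqrt s/n\le21\tau'\sqrt{s/\underline\kappa}.$$

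**Size.** The vectors $h$ and $h'$ are $2s$-sparse. For $|B|\le\bar s$, H3 and (6) give
$$\|\hat\Gamma_Bh\|^2\le\bar\kappa_1^2\|h\|_1^2\le2s\bar\kappa_1^2D^2,$$
and likewise for $h'$. By (7), each full round has $\sum_{j\in B}d_j\le4\kappa s$. At the end, therefore, $\sum_{j\in B}a_j<20\kappa s^2$ for every such $B$.

Since $\lceil20\kappa s^2\rceil\le\bar s$, fewer than $20\kappa s^2$ counters reach $1$. Step 1 adds at most $2s\cdot5s\le10\kappa s^2$ further variables. The total is at most $30\kappa s^2\le\bar s$. ∎

### 5.3. Proofs of Theorems 2 and 3

**Impossibility.** For Theorem 2, let $\bar s<Ks$ and apply Lemma 8 with $r=\beta=1$ to the family of Lemma 9. The properties in that lemma pass from $G$ to $G\oplus I$, so every $P_G$ lies in $\mathcal P(s,K)$.

For Theorem 3(1), use the family of Lemma 10 with $\beta=2\sqrt{\underline\kappa}$. By (3), condition (1) holds at order $p$. The squared column norms of $\Gamma$ are at most
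$$4\underline\kappa(1+\bar s/s^2)\le\kappa\,\underline\kappa=\bar\kappa_1^2.$$
So every $P_G$ lies in $\mathcal Q(s,\underline\kappa,\bar\kappa_1)$.

In both cases $\delta\not\supseteq\delta_\star$ forces $\|\theta-\theta_\star\|\ge1$. The family is finite, so by Lemma 8(i) a single law $P_G$ has $\mathbb E_G\,\Pi_n(\|\theta-\theta_\star\|\ge1\mid z)\ge c$ for infinitely many $n$. This rules out consistency.

**Existence.** Take $\tau=n^{-1/4}$. Under H1, $\xi=O_P(n^{-1/2})$ and $W'y/n=O_P(1)$, so $\mathbb P(\mathcal E)\to1$. Also $\|\theta_\star\|_\infty\le n$ for large $n$, and $\hat\Gamma\to\Gamma$ in probability. By (1), for any fixed $\eta>0$ we have, with probability tending to one,
$$\|(\hat\Gamma-\Gamma)u\|\le\eta\|\Gamma_Au\|\qquad\text{for all }A\text{ and }u\in\mathbb R^p_A .$$
Hence H2 and H3 pass from $\Gamma$ to $\hat\Gamma$ with an arbitrarily small loss in the constants.

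If $\bar s\ge Ks$, choose $K'>K$ and $\alpha\in(0,1)$ with $K's/(1-\alpha)^2\le Ks+1$. Theorem 4(a) then applies with $K'$ and $N=Ks+1$.

If $\bar s>30\kappa s^2$, choose a slightly smaller $\underline\kappa$ and a slightly larger $\bar\kappa_1$ for which this inequality persists, and apply Theorem 4(b).

In both cases the radius tends to zero, which proves consistency. ∎

## References

Andrews, D. W. K. and Lu, B. (2001). Consistent model and moment selection procedures for GMM estimation with application to dynamic panel data models. *J. Econometrics* **101** 123–164.

Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* **22**. arXiv:2006.14571.

Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* **2** 198–203.

Belloni, A., Chernozhukov, V., Hansen, C. and Newey, W. (2017). Simultaneous confidence intervals for high-dimensional linear models with many endogenous variables. arXiv:1712.08102.

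Blum, A. (1992). Rank-$r$ decision trees are a subclass of $r$-decision lists. *Inform. Process. Lett.* **42** 183–185.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. *Ann. Statist.* **42** 872–917.

Gärtner, B., Matoušek, J., Rüst, L. and Škovroň, P. (2008). Violator spaces: structure and algorithms. *Discrete Appl. Math.* **156** 2124–2141.

Gautier, E. and Tsybakov, A. (2014). High-dimensional instrumental variables regression and confidence sets. Technical report, HAL.

Lee, K., Bresler, Y. and Junge, M. (2013). Oblique pursuits for compressed sensing. *IEEE Trans. Inform. Theory* **59**. arXiv:1207.2681.

Rivest, R. L. (1987). Learning decision lists. *Machine Learning* **2** 229–246.

Sabnis, G., Atchadé, Y. and Dovonon, P. (2019). Bayesian variable selection in linear regression models with instrumental variables. arXiv:1901.03182.
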